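# CURVATURE, TURNING, AND UNIVERSAL APPROXIMATION IN CONTRACTING HYPERBOLIC NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

What can a hyperbolic residual network compute if only the shape of its reference path is trained? We take a recent architecture with certified signal propagation, delete its hidden weights and activations, and fix its speed. One small turn per layer and an affine readout remain, so in flat space the network would be affine. We show that in hyperbolic space it can be a universal approximator on a ball where every layer strictly contracts, and we determine when. Let $\lambda$ and $G$ be the longitudinal and transverse gains, with $\lambda^2<G<1$. Apart from finitely many exceptional curvatures, universality holds exactly when $G^2\ge\lambda$ and the largest permitted turning angle satisfies $\sin\theta>(G-\lambda)/(G+\lambda)$. The result holds in every dimension $d\ge2$, even if the end-to-end reference Jacobian must be a multiple of the identity. When the first inequality fails, classifiers on small balls are nearly linear at every depth. When only the second fails, they can be nonlinear but cannot recognize a central ball. Expressivity therefore has its own curvature threshold, strictly below the transition from contraction to expansion.

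## 1 INTRODUCTION

Signal propagation theory describes a deep network through its Jacobians. For hyperbolic residual layers $F_\ell(x)=\exp_x^\kappa(hV_\ell(x))$, Anonymous (2026), henceforth the source paper, computes these Jacobians along a reference path of speed $v$. With damping parameters $a$ and $b$, the longitudinal and transverse gains are

$$\lambda=1-b,\qquad G=\cosh z-a\frac{\sinh z}{z},\qquad z=\kappa hv .$$

Contraction gives way to expansion at the value $z_*$ where $G=1$. The path may also turn, and turning enters that analysis as an error term.

The source paper finds that its architecture performs poorly on an XOR-type task. It improves performance with a nonlinear correction that leaves the reference Jacobians unchanged, and it leaves open whether the original failure is intrinsic.

We ask what the path can compute by itself. With the neural branch removed, the backbone is specified by an equilateral polygonal path, and curvature is its only source of nonlinearity.

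This is enough for universality. Along a straight run, curvature feeds the squared transverse coordinate into the longitudinal one. The square decays like $G^{2\ell}$ and the longitudinal signal like $\lambda^\ell$. If $G^2\ge\lambda$, their ratio can build up however small the input is. If the path can also turn sharply enough, it can undo the linear distortion of the run and keep the nonlinear effect. Repeating this operation approximates any function.

We prove the following.

1. The contracting path-only network is universal exactly beyond two explicit thresholds, one in curvature and one in turning. Both boundary cases are decided.
2. Universality can be achieved with a scalar reference Jacobian, and it persists past $z_*$ while the reference Jacobian contracts volume.
3. The obstructions are uniform in depth and survive all Jacobian-preserving corrections with uniformly bounded second derivatives.

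## 2 RELATED WORK

**Stability of Riemannian residual layers.** Exponential-map residual networks were formulated by Katsman et al. (2023). Ghirardelli et al. (2025) give conditions for geodesic Euler steps to be nonexpansive, and Murari et al. (2026) construct 1-Lipschitz layers on Hadamard manifolds. We take the architecture, its reference differential, and its smoothness bounds from the source paper.

**Universality from few controls.** Li et al. (2023) study approximation by flows. A single nonlinear map can suffice when combined with a rich family of affine operations (Duan & Cai, 2023; Cheng et al., 2025; Cai & Duan, 2025). Finite vocabularies of flows (Cai, 2024) and fixed bias-free generators with adjustable gains (Marcotte & Bruna, 2026) have related universality properties. Kidger & Lyons (2020) extract the quadratic Taylor term of an activation by rescaling with large weights.

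Our family has no adjustable gain, near-identity layer, or inverse. For $G<1$ it consists of one local contraction followed by small rotations, so all rescaling must come from unequal rates of decay. The principle that linear controllability and one nonlinearity yield universality actually fails here. For $\lambda<G<\sqrt\lambda$, the Jacobian products can exhaust $GL_d^+$ up to scale while the family is not universal (Lemma 4.5 and Theorem 4.3).

**Compositions of contractions.** The equation $G^2=\lambda$ is a resonance in the sense of Sternberg (1957). The bunching condition $\sigma_+^2<\sigma_-$ is known to linearize non-autonomous contractions (Wold, 2005), and Theorem 4.3 is a quantitative version of that standard argument. Abbondandolo et al. (2013) survey what happens without bunching, including sequences that alternate between two quadratic shears. Their subject is the complex structure of the basin of attraction.

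**Domination and shears.** Invariant cones characterize domination (Bochi & Gourmelon, 2009). Producing scalar derivatives from a lack of domination is an idea of Bonatti et al. (2003), and obtaining rich dynamics from rescaled compositions appears in Turaev (2003). Those works allow perturbations of the nonlinear map, whereas ours is fixed. Our passage from quadratic shears to general shears uses the method of Andersén & Lempert (1992).

## 3 PRELIMINARIES

**The path-only network.** Let $\mathbb H^d_\kappa$ have curvature $-\kappa^2$, with $d\ge2$. Fix $h,v>0$, $a\in(0,2)$, $b\in(0,1)$, and a turning budget $\tau\ge0$. A *turn* is a rotation of $\mathbb R^d$, by an angle at most $\theta=\arctan\tau$, in a plane containing $\mathbf e_1$. Starting from a point $p_0$ with orthonormal frame $U_0$, turns $R_\ell$ determine

$$p_{\ell+1}=\exp^\kappa_{p_\ell}(hvU_\ell\mathbf e_1),\qquad U_{\ell+1}=\mathcal P_{p_\ell\to p_{\ell+1}}U_\ell R_\ell ,$$

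where $\mathcal P$ is parallel transport. Write normal coordinates as $q=(u,y)\in\mathbb R\times\mathbb R^{d-1}$. At $x=\exp^\kappa_{p_\ell}(U_\ell q)$, the residual field is

$$hV_\ell(x)=\mathcal P_{p_\ell\to x}U_\ell\,(hv-bu,\,-ay).$$

This is the source architecture with constant speed and neural strength $\eta=0$.

**Centered dynamics.** In the normal coordinates at $p_\ell$ and $p_{\ell+1}$, layer $\ell$ equals $R_\ell^\top H$. By homogeneity, the smooth map $H:\mathbb R^d\to\mathbb R^d$ is the same for all layers. The source paper's Jacobi-field calculation gives

$$H(0)=0,\qquad DH(0)=\Lambda:=\operatorname{diag}(\lambda,G,\dots,G).$$

Let $B_r$ be the closed ball of radius $r$ about $0$. Fix $\bar r>0$ and a bound $M$ for $\|D^2H\|$ on $B_{\bar r}$.

We need one second-order coefficient. With $s(z)=\sinh z/z$, Appendix A shows that $\langle\mathbf e_1,H(0,y)\rangle=c\|y\|^2+O(\|y\|^3)$, where

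$$c=-\frac\kappa2\left[\big(\cosh z-2a\,s(z)\big)\sinh z+a^2\,\frac{s(z)\cosh z-1}{z}\right].\tag{1}$$

If $a\le1/2$, then $c<0$ for every $z>0$, since $\cosh z>s(z)>1$. For any $a$, the bracket is analytic on $\mathbb R$ and tends to infinity with $z$. It therefore has finitely many positive zeros.

**Words and loops.** A *word* is a finite sequence of turns $\omega=(R_0,\dots,R_{L-1})$. Put

$$\Phi_\omega=(R_{L-1}^\top H)\circ\dots\circ(R_0^\top H),\qquad A_\omega=D\Phi_\omega(0).$$

The word $\omega\omega'$ applies $\omega$ first, and $\mathsf I$ denotes one straight step. A *loop* is a word with $A_\omega=t_\omega I$ for some $t_\omega>0$. The term refers to the Jacobian; the path need not close. If $\det\Lambda<1$, then $t_\omega<1$ for every nonempty loop.

**Universality.** A *readout* is a function $f=\langle w,\Phi_\omega\rangle+w_0$, and its *decision set* is $\{f>0\}$. The family is *universal on $B_r$* if its readouts are dense in $L^p(\mathsf m)$ for every Borel probability measure $\mathsf m$ on $B_r$ and every $1\le p<\infty$. A universal family realizes every labeling of every finite subset of $B_r$ and approximates every measurable classifier. Universality passes to smaller balls.

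## 4 A CURVATURE-DEPENDENT TRANSITION IN EXPRESSIVITY

For $G>\lambda$, define

$$\tau_c=\frac{G-\lambda}{2\sqrt{G\lambda}},\qquad \theta_c=\arctan\tau_c=\arcsin\frac{G-\lambda}{G+\lambda}.$$

**Theorem 4.1.** *Suppose $\lambda^2<G<1$ and $c\ne0$. Let $0<r\le\bar r$ satisfy $Mr<\min\{\lambda,1-G\}$. The path-only family is universal on $B_r$ if and only if*

$$G^2\ge\lambda\qquad\text{and}\qquad\tau>\tau_c.\tag{2}$$

*If (2) fails, the family is not universal on any ball about the reference input.*

*Proof.* See Appendix A. □

The power series of $G$ shows that it increases with $z$, starting from $1-a$. Hence, if $(1-b)^2\le1-a<\sqrt{1-b}$, the condition $\lambda^2<G<1$ covers the whole contracting range $0<z<z_*$. The first inequality in (2) then reads $z\ge z_2$, where $z_2\in(0,z_*)$ is the unique solution of

$$\cosh z_2-a\,s(z_2)=\sqrt{1-b}.$$

Sufficiency holds in a stronger form.

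**Theorem 4.2.** *Suppose $G\ge\sqrt\lambda$, $\lambda G^{d-1}<1$, $\tau>\tau_c$, and $c\ne0$. Then loops alone form a universal family on some ball $B_r$. If $G<1$, any radius allowed in Theorem 4.1 may be used.*

*Proof.* See Appendix A. □

For necessity we allow more general layers. Call $(H_\ell)$ an *$M$-smooth network* if each $H_\ell$ is $C^2$, fixes $0$, and satisfies $\|D^2H_\ell\|\le M$ on $B_{\bar r}$. Write $\Phi_L=H_{L-1}\circ\dots\circ H_0$. For a suitable $M$, this class includes the full source architecture, with or without a correction of fixed strength and scale.

**Theorem 4.3.** *Consider an $M$-smooth network in which every $DH_\ell(0)$ has singular values in $[\sigma_-,\sigma_+]\subset(0,1)$. Let $r\le\bar r$ and $Mr\le\sigma_+(1-\sigma_+)$. On $B_r$, each depth-$L$ decision set agrees with a half-space outside a slab of half-width*

$$\frac{4Mr^2}{\sigma_-}\sum_{\ell<L}\Big(\frac{\sigma_+^2}{\sigma_-}\Big)^{\ell}.$$

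*If $\sigma_+^2<\sigma_-$, this is at most $4Mr^2/(\sigma_--\sigma_+^2)$ at every depth.*

*Proof.* See Appendix A. □

**Theorem 4.4.** *Suppose $\lambda<G<1$ and $\tau\le\tau_c$. There are $C,r_1>0$, depending only on $d,\lambda,G,M,\bar r$, with the following property. Take any $M$-smooth network with $DH_\ell(0)=R_\ell^\top\Lambda$ for turns $R_\ell$. At every depth, every decision set $E$ satisfies*

$$\operatorname{vol}\big((E\cap B_r)\,\triangle\,B_{r/3}\big)\ge(1-Cr)\operatorname{vol}(B_{r/3})\qquad(0<r\le r_1).$$

*Proof.* See Appendix A. □

On the task of recognizing the central ball, these networks are thus asymptotically no better than the classifier that always answers "outside."

### 4.1 A REALIZATION OF NONLINEAR MAPS BY STEERING

Three lemmas lead to Theorem 4.2. The first controls the linear part.

**Lemma 4.5.** *If $G>\lambda$ and $\tau>\tau_c$, every matrix with positive determinant is a positive multiple of some $A_\omega$.*

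Call a continuous map $S:\mathbb R^d\to\mathbb R^d$ *attainable* if there are loops $\omega(\epsilon)$, defined for all small $\epsilon>0$, such that

$$\frac{\Phi_{\omega(\epsilon)}(\epsilon x)}{t_{\omega(\epsilon)}\,\epsilon}\longrightarrow S(x)\quad\text{locally uniformly as }\epsilon\to0 .$$

An attainable map remains available however much earlier layers have contracted the data.

**Lemma 4.6.** *Under the hypotheses of Theorem 4.2, a map $(u,y)\mapsto(u+p(y),y)$ is attainable for some quadratic form $p$ with $p(1,0,\dots,0)\ne0$.*

A *shear* is a map $x\mapsto x+\varphi(\langle\xi,x\rangle)e$, with $\varphi$ continuous and $\langle\xi,e\rangle=0$.

**Lemma 4.7.** *Under the same hypotheses, if $S$ is a finite composition of shears, then $S-S(0)$ is attainable.*

*Proofs.* See Appendix A. □

Put $\Theta=G^2/\lambda$. When $G\ge\sqrt\lambda$, the proof of Lemma 4.6 also describes a straight path, for any turning budget. As $r\to0$ with $\beta=r\sum_{\ell<L}\Theta^\ell$ bounded,

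$$r^{-1}\Lambda^{-L}H^{L}(ru,ry)=\Big(u+\beta\frac c\lambda\|y\|^2,\ y\Big)+o(1).\tag{3}$$

Straight paths therefore produce paraboloidal decision boundaries. They do so at depth $\log(1/r)/\log\Theta+O(1)$ if $\Theta>1$, and at depth of order $1/r$ if $\Theta=1$. For $G<1$, Theorem 4.3 shows that these depths are necessary for any fixed departure from linear classification.

## 5 NUMERICAL ILLUSTRATION

We evaluate the formulas at the source paper's values $a=0.5$, $b=0.3$, and $h=v=1$. No training experiments were run.

**Phases.** Here $c\neq0$ for all $\kappa$, with $z_2\approx0.869$ and $z_*\approx1.044$.

| Curvature | Turning | Classifiers on small balls |
|---|---|---|
| $0<\kappa<z_2$ | any | nearly half-spaces |
| $z_2\le\kappa<z_*$ | $\tau\le\tau_c$ | nonlinear, but not universal |
| $z_2\le\kappa<z_*$ | $\tau>\tau_c$ | universal |

**A certified universal family.** At $\kappa=0.9$ we have $G\approx0.863$ and $\tau_c\approx0.105$. Take $\tau=0.12$, so that every turn is smaller than $7^\circ$. The source paper's contraction certificate is $G(1+2\sin(\theta/2))\approx0.966<1$. Its certified radius satisfies $MR_{\rm c}\le(1-G)/2$, so the family is universal on the entire certified ball.

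**The XOR configuration.** At $\kappa=0.6$, the source experiments use $\eta=0.05$ and $v_\ell\in[0.99,1.01]$. The transverse gains lie in $[0.6517,0.6582]$, and the neural branch moves singular values by at most $\eta\,s(0.606)<0.0532$. We may take $\sigma_-=0.598$ and $\sigma_+=0.754$, for which $\sigma_+^2<0.569<\sigma_-$.

By Theorem 4.3, no depth or choice of weights solves XOR on sufficiently small balls in this configuration. A Jacobian-preserving correction that solves it at radius $r$ needs second derivatives of order at least $1/r$, which is the scaling the source correction uses. Our constants are too conservative to cover the experimental radius $0.02$ itself.

## 6 CONCLUSIONS AND FUTURE WORK

Steering a reference path through hyperbolic space suffices for universal approximation, even under certified contraction. Within the range studied, the reference Jacobians decide exactly when this happens. The gains must allow quadratic terms to accumulate, and the turns must be large enough to break the invariant cone.

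Two natural next problems are to find the depth needed for a prescribed accuracy and to classify expanding networks with small turning budgets.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

## A MISSING PROOFS

*Proof of equation (1).* Rescaling lengths multiplies the quadratic coefficient by $\kappa$, so take $\kappa=1$. By symmetry we may work in the hyperboloid model of $\mathbb H^2$, with $\|y\|=\rho$. Write $C=\cosh z$, $S=\sinh z$, and $s=s(z)$.

The input point is $(\cosh\rho,0,\sinh\rho)$. Its transported frame consists of $(0,1,0)$ and $(\sinh\rho,0,\cosh\rho)$. In this frame the displacement is $(z,-a\rho)$, of length $\zeta=z+a^2\rho^2/(2z)+O(\rho^4)$. The output $Y$ therefore satisfies

$$\begin{aligned}
Y_0&=\cosh\zeta\cosh\rho-a\rho\,s(\zeta)\sinh\rho=C+\tfrac12\rho^2(a^2s+C-2as)+O(\rho^4),\\
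Y_1&=z\,s(\zeta)=S+\tfrac12\rho^2a^2s'(z)+O(\rho^4).
\end{aligned}$$

The longitudinal normal coordinate of $Y$ at the next reference point $(C,S,0)$ is $(1+O(\rho^2))(CY_1-SY_0)$. Substituting $Cs'(z)-Ss=(1-Cs)/z$ gives (1). □

*Proof of Lemma 4.5.* We begin in dimension two. Put

$$\Omega=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad E_\vartheta=\frac{e^{\vartheta\Omega}\operatorname{diag}(\lambda,G)}{\sqrt{\lambda G}}\in SL_2(\mathbb R).$$

The trace of $E_\vartheta$ is $2\cos\vartheta/\cos\theta_c$. For a sufficiently large integer $m\ge5$, there is $\vartheta\in(\theta_c,\theta)$ at which the trace equals $2\cos(2\pi/m)$. Then $E=E_\vartheta$ is conjugate to a rotation of order $m$.

Consider the map $(\vartheta_1,\dots,\vartheta_m)\mapsto E_{\vartheta_1}\cdots E_{\vartheta_m}$ at $(\vartheta,\dots,\vartheta)$. Its value is $I$. The image of its differential is spanned by the matrices $E^i\Omega E^{-i}$, so it is invariant under conjugation by $E$.

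This conjugation has eigenvalues $1$ and $e^{\pm4\pi i/m}$ on $\mathfrak{sl}_2(\mathbb R)$. It thus has exactly two proper nonzero invariant subspaces. One is the line commuting with $E$. The other is conjugate to the plane of symmetric traceless matrices, whose elements have real eigenvalues. The matrix $\Omega$ lies in neither, because $G\ne\lambda$ and its eigenvalues are $\pm i$.

The differential is therefore onto. Products of admissible $E_\vartheta$ contain a neighborhood of $I$, and hence the whole connected group $SL_2(\mathbb R)$.

In dimension $d$, let $\mathcal S$ be the semigroup of positive multiples of the matrices $A_\omega$. Let $\Lambda_j$ be diagonal, with $\lambda$ in position $j$ and $G$ elsewhere. Using only turns in the plane $(\mathbf e_1,\mathbf e_j)$, we obtain for each $B\in SL_2(\mathbb R)$ an integer $n\ge0$ such that

$$(\Lambda_1\Lambda_j)^{n/2}(B\oplus I)\in\mathcal S.\tag{4}$$

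Here $B$ acts on that plane, and the two factors commute.

Let $T_j$ be the matrix (4) for a quarter turn, and let $n_j$ be its integer. For every $i\ge0$,

$$T_j^3\Lambda^iT_j=(\Lambda_1\Lambda_j)^{2n_j}\Lambda_j^i\in\mathcal S .$$

Set $N=1+2\sum_{j\ge2}n_j$, choose $i=N-2n_j$, and multiply over $j\ge2$. The result is

$$\Lambda_1^{N-1}\prod_{j\ge2}\Lambda_j^N=(\det\Lambda)^N\Lambda^{-1}.$$

Thus $\Lambda^{-1}\in\mathcal S$. It follows that $R^\top=(R^\top\Lambda)\Lambda^{-1}\in\mathcal S$ for every turn $R$. Turns generate $SO(d)$, so $\mathcal S$ contains $SO(d)$ and every $\Lambda_j^{-1}$.

Squaring (4) now gives $B^2\oplus I\in\mathcal S$. Taking diagonal $B$ in each plane yields all positive diagonal matrices. The singular value decomposition finishes the proof. □

*Proof of Lemma 4.6.* Define the homogeneous quadratic map $Q_\omega$ by

$$\Phi_\omega(q)=A_\omega\big(q+Q_\omega(q)+O(\|q\|^3)\big).$$

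For a quadratic map $Q$, write $[Q](y)=\langle\mathbf e_1,Q(0,y)\rangle$. Composition gives

$$Q_{\omega\omega'}(q)=Q_\omega(q)+A_\omega^{-1}Q_{\omega'}(A_\omega q).\tag{5}$$

All one-letter words have the same quadratic map $Q_{\mathsf I}$, and $[Q_{\mathsf I}](y)=(c/\lambda)\|y\|^2$. Put $k=\lambda/G<1$, and recall that $\Theta=G^2/\lambda\ge1$.

*Step 1: a straight run and its return.* By Lemma 4.5, fix a word $\iota$ with $A_\iota=t\Lambda^{-1}$. Since $\iota\mathsf I$ is a nonempty loop, $t<1$. For a fixed loop $\mu$, consider the loops

$$\omega_n=\mathsf I^n\,\mu\,\iota^n .$$

Let $\beta=\epsilon\sum_{m<n}\Theta^m$, so that $\epsilon\Theta^n=(\Theta-1)\beta+\epsilon$. We claim that, as $\epsilon\to0$,

$$\frac{\Phi_{\omega_n}(\epsilon x)}{t_{\omega_n}\epsilon}=x+\beta\,p_\mu(y)\,\mathbf e_1+o(1),\tag{6}$$

uniformly for bounded $x=(u,y)$ and bounded $\beta$, where

$$p_\mu=[Q_{\mathsf I}]+(\Theta-1)\big([Q_\mu]+t_\mu T\big),\qquad T=\frac{[Q_\iota]}{1-t/\Theta}.\tag{7}$$

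Split $\omega_n$ into its $2n+1$ blocks $\nu\in\{\mathsf I,\mu,\iota\}$. The Jacobian accumulated before a block has the form $\alpha\Lambda^m$, with $0<\alpha\le1$. The pairs $(\alpha,m)$ are, in order,

$$(1,0),\dots,(1,n-1);\qquad(1,n);\qquad(t_\mu t^j,\,n-j)\quad(0\le j<n).$$

Assign to each block the numbers $\gamma=\epsilon\alpha\Theta^m$ and $\rho=\epsilon\alpha G^m=\gamma k^m$. Their sums satisfy

$$\sum\gamma\le\beta+\epsilon\Theta^n\Big(1+\frac1{1-t}\Big)=O(1),\qquad \sum\rho\le2\sum_{m\le n}\epsilon\Theta^mk^m=o(1).$$

The last estimate is dominated convergence. The factors $\epsilon\Theta^m$ are uniformly bounded for $m\le n$, and they tend to zero for each fixed $m$.

Write the state entering a block as $q=\epsilon\alpha\Lambda^mx=\rho\,(k^mu,y)$, and normalize the outgoing state by its accumulated Jacobian in the same way. For bounded $x$, the block sends $x$ to

$$x+\gamma\operatorname{diag}(1,k^mI)\big(Q_\nu(k^mu,y)+O(\rho)\big)=x+\gamma\,[Q_\nu](y)\,\mathbf e_1+O(\rho).$$

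The constants are uniform because only three words $\nu$ occur.

While the normalized state stays in a fixed ball, $y$ changes in total by $o(1)$. The coordinate $u$ changes by the partial sum of $\gamma[Q_\nu]$ at the initial $y$, up to $o(1)$. These partial sums are bounded independently of the ball. By induction on the blocks, the state never leaves a sufficiently large ball once $\epsilon$ is small. Finally,

$$\sum\gamma[Q_\nu]=\beta[Q_{\mathsf I}]+\epsilon\Theta^n\Big([Q_\mu]+t_\mu\sum_{j<n}(t/\Theta)^j[Q_\iota]\Big)=\beta p_\mu+O(\epsilon).$$

This proves (6). Using only the first $n$ blocks proves (3).

*Step 2: some return preserves the nonlinearity.* Let $y_0=(1,0,\dots,0)$, so that $(0,y_0)=\mathbf e_2$. We show that $p_\mu(y_0)\ne0$ for some loop $\mu$. If $\Theta=1$, this follows from $c\ne0$.

Let $\Theta>1$, and suppose $p_\mu(y_0)=0$ for every loop. The empty loop in (7) gives

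$$T_0:=T(y_0)=-\frac{c}{\lambda(\Theta-1)}\ne0 .$$

Every loop must then satisfy

$$[Q_\mu](y_0)=(1-t_\mu)T_0.\tag{8}$$

Let $R_\vartheta$ be the turn by $\vartheta$ in the plane $(\mathbf e_1,\mathbf e_2)$. The word $\iota R_\vartheta$ has Jacobian $tR_\vartheta^\top$. By (5), its quadratic map $Q_*$ does not depend on $\vartheta$. Applying (8) at $\vartheta=0$ gives $[Q_*](y_0)=(1-t)T_0$.

Now apply (5) and (8) to the loop $\iota R_\vartheta\,\iota R_{-\vartheta}$, whose Jacobian is $t^2I$. This yields

$$\big\langle R_\vartheta^\top\mathbf e_1,\ Q_*(R_\vartheta^\top\mathbf e_2)\big\rangle=(1-t)T_0\qquad(|\vartheta|\le\theta).$$

The left side is a homogeneous cubic in $(\cos\vartheta,\sin\vartheta)$. By analyticity the identity holds for all real $\vartheta$. Replacing $\vartheta$ by $\vartheta+\pi$ reverses the sign of the left side, contradicting $T_0\ne0$.

Fix a loop $\mu$ with $p_\mu(y_0)\ne0$, and put $p=p_\mu$.

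*Step 3: fixing the amplitude.* Let $0<\delta<1/(1+\Theta)$ and $\epsilon<\delta$. The least $n$ with $\beta\ge\delta$ has $\beta<(1+\Theta)\delta$. Apply this loop, and repeat the choice at the new, smaller scale $t_{\omega_n}\epsilon$. Stop when the amplitudes $\beta$ first sum to at least one.

At most $\lceil1/\delta\rceil$ loops are used, and their amplitudes sum to $1+O(\delta)$. The maps $x\mapsto x+\beta p(y)\mathbf e_1$ compose by adding amplitudes. By (6), the normalized composite equals $x+p(y)\mathbf e_1+O(\delta)+o(1)$ on bounded sets. Letting $\delta\to0$ sufficiently slowly as $\epsilon\to0$ proves the lemma. □

*Proof of Lemma 4.7.* Attainable maps have three closure properties.

- They are closed under composition. Follow $\omega(\epsilon)$ by $\omega'(t_{\omega(\epsilon)}\epsilon)$, and use $t_{\omega(\epsilon)}\le1$.
- They are closed under locally uniform limits, by a diagonal argument.
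- They are closed under $S\mapsto B^{-1}SB$ when $\det B>0$. Lemma 4.5 gives words $\nu_\pm$ with Jacobians $\alpha_\pm B^{\pm1}$. A fixed word acts linearly in the limit of small scales, so the loops $\nu_+\,\omega(\alpha_+\epsilon)\,\nu_-$ attain $B^{-1}SB$.

Conjugate the map of Lemma 4.6 by $\operatorname{diag}(\alpha,\operatorname{sign}\alpha,\delta,\dots,\delta)$, with $\alpha\ne0$, and let $\delta\downarrow0$. The limit is $x\mapsto x+\alpha^{-1}p(y_0)x_2^2\mathbf e_1$. Its coefficient is an arbitrary nonzero number. Conjugating by rotations gives every shear whose profile $\varphi$ is a monomial of degree two.

Suppose all monomial shears of some degree $j\ge2$ are attainable. Consider the vector fields $Y=\alpha x_2^j\mathbf e_1$ and

$$X=2x_1x_2\mathbf e_1-x_2^2\mathbf e_2=\tfrac12(x_1+x_2)^2(\mathbf e_1-\mathbf e_2)-\tfrac12(x_1-x_2)^2(\mathbf e_1+\mathbf e_2)+x_1^2\mathbf e_2 .$$

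Each of the three terms on the right generates quadratic shears. Composing their time-$\delta$ flows gives a map $F_\delta=\mathrm{id}+\delta X+O(\delta^2)$. Put $K_\delta=\mathrm{id}+\delta Y$. Both maps and their inverses are attainable and polynomial in $(\delta,x)$. Locally uniformly,

$$F_\delta K_\delta F_\delta^{-1}K_\delta^{-1}=\mathrm{id}+\delta^2(DX\,Y-DY\,X)+O(\delta^3),$$

and $DX\,Y-DY\,X=(j+2)\alpha x_2^{j+1}\mathbf e_1$.

Take $\delta=n^{-1/2}$ and iterate $n$ times. By convergence of Euler's method, the iterates tend locally uniformly to $x\mapsto x+(j+2)\alpha x_2^{j+1}\mathbf e_1$. Conjugation by rotations completes the induction.

Shears with the same $\xi$ and $e$ compose by adding their profiles. By the Stone–Weierstrass theorem, polynomials without constant or linear term approximate, locally uniformly, every continuous function vanishing at zero. Hence every shear fixing the origin is attainable.

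Finally, let $S=S_n\circ\dots\circ S_1$ and $o_i=S_{i-1}\circ\dots\circ S_1(0)$. Then $S-S(0)$ is the composition of the shears $x\mapsto S_i(x+o_i)-S_i(o_i)$, each of which fixes the origin. □

*Proof of Theorem 4.2.* We first shrink the input without losing information. Fix a nonempty loop $\mu$, and put $F=\Phi_\mu$ and $t=t_\mu<1$. On a small ball $B_r$, the map $F$ is injective and satisfies $\|F(q)\|\le\sigma\|q\|$ for some $\sigma<1$. If $G<1$, this holds for every radius in Theorem 4.1, because on $B_r$

$$(\lambda-Mr)\|q-q'\|\le\|H(q)-H(q')\|\le(G+Mr)\|q-q'\|.$$

Let $\psi_n=t^{-n}F^n$ and $\Delta_n=\psi_n(q)-\psi_n(q')$. Since $DF=tI+O(\sigma^n)$ on $B_{\sigma^nr}$,

$$\|\Delta_{n+1}-\Delta_n\|\le C\sigma^n\|\Delta_n\|.$$

Taking $q'=0$ shows that $\psi_n$ is uniformly bounded and converges uniformly to a continuous map $\psi$. For $q\ne q'$, each $\Delta_n$ is nonzero, and a tail of the product $\prod(1-C\sigma^n)$ is positive. Thus $\psi$ is injective.

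If loops $\omega(\epsilon)$ attain $S$, the normalized outputs of the loops $\mu^n\omega(t^n)$ converge uniformly on $B_r$ to $S\circ\psi$. By Lemma 4.7, it suffices to approximate the target by an affine function of $S\circ\psi$, where $S$ is any composition of shears.

Continuous functions are dense in $L^p(\mathsf m)$, so let the target $f$ be continuous. Extend $f\circ\psi^{-1}$ to a continuous function $\tilde f$ on a cube $[-K,K]^d$ containing $\psi(B_r)$.

Given $\delta>0$, choose disjoint closed intervals $I_0,\dots,I_{N-1}\subset[-K,K]$ whose product boxes carry $\psi_*\mathsf m$-mass at least $1-\delta$, with $\tilde f$ oscillating by at most $\delta$ on each box. To obtain them, take a fine partition whose cut points are not atoms of any marginal, and delete small neighborhoods of the cuts.

Let $\chi$ be continuous and equal to $i$ on $I_i$. A composition of $d-1$ shears replaces $x_2$ by

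$$x_2'=x_2+3K\sum_{j\ne2}N^j\chi(x_j).$$

The ranges of $x_2'$ on distinct boxes are disjoint compact intervals. Choose a continuous $\varphi$, with $|\varphi|\le\sup|\tilde f|$, that on each such interval equals a value of $\tilde f$ on the corresponding box.

One more shear replaces $x_1$ by $x_1'=x_1+(K/\delta)\varphi(x_2')$. The linear readout $(\delta/K)x_1'$ is within $2\delta$ of $\tilde f$ on the boxes. It is bounded by $\sup|\tilde f|+\delta$ on the whole cube. Its $L^p$ error therefore tends to zero with $\delta$. □

*Proof of Theorem 4.3.* Let $q_\ell=\Phi_\ell(q)$ and $A_\ell=D\Phi_\ell(0)$, with $q\in B_r$. Taylor's theorem gives

$$\|q_{\ell+1}\|\le\big(\sigma_++\tfrac M2\|q_\ell\|\big)\|q_\ell\|.$$

Hence $\|q_\ell\|\le\sigma^\ell r$ with $\sigma=(1+\sigma_+)/2$. Substituting this bound into the same inequality yields

$$\|q_\ell\|\le\sigma_+^\ell r\exp\Big(\frac{Mr}{\sigma_+(1-\sigma_+)}\Big)\le e\,\sigma_+^\ell r .$$

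Consequently,

$$\|A_{\ell+1}^{-1}q_{\ell+1}-A_\ell^{-1}q_\ell\|\le\sigma_-^{-\ell-1}\frac M2\|q_\ell\|^2\le\frac{4Mr^2}{\sigma_-}\Big(\frac{\sigma_+^2}{\sigma_-}\Big)^\ell .$$

Summing bounds $\|A_L^{-1}\Phi_L(q)-q\|$ by the stated half-width. Every readout is an affine function of $A_L^{-1}\Phi_L(q)$. Its sign therefore agrees with that of the same affine function of $q$ outside the slab. □

*Proof of Theorem 4.4.* We show that the preimages of output lines parallel to $\mathbf e_1$ are almost parallel lines. All constants below are independent of depth.

Put $\sigma=(1+G)/2$ and $q_\ell=\Phi_\ell(q)$. For small $r$ and $q\in B_r$,

$$\|q_\ell\|\le\sigma^\ell r,\qquad DH_\ell(q_\ell)^{-1}=\Lambda^{-1}R_\ell+O(r\sigma^\ell),\qquad\frac{\det D\Phi_L(q)}{\det D\Phi_L(0)}=1+O(r).\tag{9}$$

Let $k=\lambda/G$ and $\phi=\arctan\sqrt k$, so that $\theta_c=\pi/2-2\phi$. On the unit sphere, consider $P(\xi)=\Lambda^{-1}\xi/\|\Lambda^{-1}\xi\|$. It changes the angle $\alpha$ from $\mathbf e_1$ to the angle $\alpha'$ with $\tan\alpha'=k\tan\alpha$. Its meridional and transverse stretching factors are

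$$\frac{k}{\cos^2\alpha+k^2\sin^2\alpha}\qquad\text{and}\qquad\frac{\sin\alpha'}{\sin\alpha}.$$

Both are at most one on the cap $\mathcal C=\{\alpha\le\pi/2-\phi\}$. Moreover, $P$ maps $\mathcal C$ into $\{\alpha\le\phi\}$. Since $\theta\le\theta_c$, every turn maps this smaller cap back into $\mathcal C$.

Define $X_L(q)=\mathbf e_1$ and $X_\ell(q)=DH_\ell(q_\ell)^{-1}X_{\ell+1}(q)$. By backward induction, the direction of $R_\ell X_{\ell+1}(0)$ lies in $\mathcal C$.

Let $\delta_\ell$ be the angle between $X_\ell(q)$ and $X_\ell(0)$. Within distance $\delta$ of $\mathcal C$ we have $\|DP\|\le1+O(\delta)$. Together with (9), this gives a constant $C_1$ such that

$$\delta_L=0,\qquad\delta_\ell\le\delta_{\ell+1}+C_1\delta_{\ell+1}^2+C_1r\sigma^\ell .$$

With $K=2C_1/(1-\sigma)$ and $r\le K^{-2}$, backward induction yields $\delta_\ell\le Kr\sigma^\ell$.

The ratios $\|X_\ell\|/\|X_{\ell+1}\|$ at $q$ and at $0$ therefore differ by a factor $1+O(r\sigma^\ell)$. Multiplying these factors and using $\delta_0\le Kr$, we obtain

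$$X(q):=\frac{D\Phi_L(q)^{-1}\mathbf e_1}{\|D\Phi_L(0)^{-1}\mathbf e_1\|}=\xi_0+O(r)$$

for a unit vector $\xi_0$ independent of $q$.

The flow of $X$ translates $\Phi_L$ at a constant velocity. After replacing $X$ by $-X$ if necessary, the given readout is nondecreasing along this flow.

Let $\Gamma$ be the time-$2r/3$ flow map, and let $B'=B_{(1-C_2r)r/3}$ with $C_2$ sufficiently large. Trajectories from $B'$ stay within $O(r^2)$ of unit-speed straight lines. They thus remain in $B_r$ and end outside $B_{r/3}$. The map $\Gamma$ is injective, and $\Phi_L\circ\Gamma-\Phi_L$ is constant. By (9), $\det D\Gamma=1+O(r)$.

For each $q\in B'$, either $q\notin E$ or $\Gamma(q)\in E$. In the first case $q$ is misclassified, and in the second case $\Gamma(q)$ is. The misclassified volume is therefore at least

$$\operatorname{vol}(B'\setminus E)+(1-O(r))\operatorname{vol}(B'\cap E)\ge(1-Cr)\operatorname{vol}(B_{r/3}).\qquad\square$$

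*Proof of Theorem 4.1.* If (2) holds, Theorem 4.2 applies.

Suppose $G^2<\lambda$. Since also $\lambda^2<G$, we have $\max\{\lambda,G\}^2<\min\{\lambda,G\}$. By Theorem 4.3, every decision set differs from a half-space on an $O(r)$ fraction of $B_r$. Intersections of half-spaces with the unit ball form a compact set in $L^1$ that does not contain $B_{1/3}$. Hence $B_{r/3}$ cannot be approximated when $r$ is small.

If instead $G^2\ge\lambda$ and $\tau\le\tau_c$, Theorem 4.4 gives the same conclusion. In both cases universality fails on all small balls about $0$, and therefore on every ball about $0$. □

## B LIMITATIONS

The universality theorem is an existence result. It gives no rate in the target accuracy and no guarantee that training finds the required path. The outputs shrink exponentially with depth and are rescaled at the readout, so the construction assumes exact arithmetic and noiseless layers.

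The classification excludes the zeros of $c$ and the range $G\le\lambda^2$. Neither occurs at the source paper's damping values. For $G\ge1$ we prove only the sufficient condition of Theorem 4.2.

The obstructions require a uniform bound on second derivatives. They do not constrain corrections whose second derivatives grow like the inverse of the input radius.
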